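# Lower subdifferentiability of polynomials on arbitrary convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the polynomials, of any degree, whose restriction to a given convex subset of $\mathbb R^n$ is lower subdifferentiable. No further condition is imposed on the set. This completes, and extends to all degrees, a theorem of Martínez-Legaz and Romano-Rodríguez, whose criterion applies to quadratic functions on closed hyperbolic sets.

We also extend their description of boundedly lower subdifferentiable quadratic functions to polynomials of Lorentzian type, and show that it fails for general cubics. For merely quasiconvex quadratic functions that are Lipschitzian on a solid convex set, we obtain a sharp bound for lower subgradients.

AMS Subject classification: 26B25, 90C20, 90C26.

Keywords: Polynomials, quadratic functions, quasiconvexity, lower subdifferentiability, recession directions.

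## 1 Introduction

Plastria [11] introduced lower subgradients in order to apply cutting plane methods to quasiconvex problems. Their general theory is developed in [7] and their calculus in [10]. Whether they exist is a delicate question at boundary points and on unbounded domains. Even a continuous convex function on a compact interval may lack them, as $-\sqrt{1-x^2}$ does at $\pm1$.

The work closest to ours is that of Martínez-Legaz and Romano-Rodríguez [8]. They consider a quadratic function $Q(x)=\frac12x^TAx+b^Tx$ that is quasiconvex, but not convex, on a convex set $K$ with nonempty interior. They show that $Q_{|K}$ is boundedly lower subdifferentiable exactly when $AK$ is bounded [8, th.2.4]. For unbounded $AK$ they give two necessary conditions for lower subdifferentiability [8, th.3.2]. These are sufficient if $K$ is closed and hyperbolic, that is, contained in the sum of a bounded set and its recession cone, but not in general. We know of no later criterion for the remaining sets, or for higher degrees.

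Here we remove the restrictions on both the set and the degree. Lower subdifferentiability implies quasiconvexity [11], so let $Q$ be a polynomial that is quasiconvex on a convex set $K$. If $Q$ is bounded below on $K$, then $Q_{|K}$ is always lower subdifferentiable (Theorem 2.6). Otherwise, working in the affine hull of $K$, there is an asymptotic direction $r$ along which $Q$ decreases. Our main result (Theorem 3.3) says that $Q_{|K}$ is then lower subdifferentiable if and only if both of the following hold:

- the derivative of $Q$ along $r$ is bounded on $K$;
- each point of $K$ where this derivative vanishes lies on a supporting hyperplane such that $Q$ is bounded below on the points of $K$ within a fixed distance of that hyperplane.

The proofs in [8] depend on Schaible's description of quasiconvex quadratic functions [13], which is not available in higher degree. We use instead the lowest order term of $Q$ at a point, together with extrapolation along segments. Our use of recession directions follows a familiar line in the theory of polynomials that are quasiconvex on the whole space [2,9].

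Our notation for convex sets is that of [12]; in particular, $O^+$ denotes the recession cone. A convex set is *solid* if it has interior points, and *merely quasiconvex* means quasiconvex but not convex. The norm is Euclidean and $\mathcal B(0;\rho)$ is the closed ball of radius $\rho$ about the origin.

**Definition 1.1** [11] *Let $f:K\to\mathbb R$ and $x_0\in K$. A vector $x^*$ is a* lower subgradient *of $f$ at $x_0$ if*
$$f(x)\ge f(x_0)+x^{*T}(x-x_0)\quad\text{for all } x\in S(x_0):=\{x\in K\mid f(x)<f(x_0)\}.$$
*If one exists, $f$ is* lower subdifferentiable (l.s.d.) *at $x_0$, and $f$ is* l.s.d. *if this holds at every point. If lower subgradients can always be found in $\mathcal B(0;N)$, then $f$ is* boundedly lower subdifferentiable (b.l.s.d.) *and $N$ is a* b.l.s.d.-bound.

By the Cauchy-Schwarz inequality, a b.l.s.d.-bound is a Lipschitz constant.

Throughout, $Q$ is a real polynomial of degree at most $d$, and $D_hQ=h^T\nabla Q$. We put
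$$L=\{h\in\mathbb R^n\mid D_hQ\equiv0\},\qquad \hat K=\operatorname{cl}(K+L)=\operatorname{cl}\Pi K+L,$$
where $\Pi$ is the orthogonal projection onto $L^\perp$. Thus $Q$ and its derivatives take the same value at $x$ and at $\Pi x$. If $Q$ is quasiconvex on $K$, it is quasiconvex on $\hat K$ by continuity, and the following classical conditions hold [1]:
$$x,y\in K,\ \ Q(x)\le Q(y)\ \Longrightarrow\ \nabla Q(y)^T(x-y)\le0, \tag{1}$$
$$y\in\operatorname{int}K,\ \ \nabla Q(y)^Th=0\ \Longrightarrow\ h^T\nabla^2Q(y)h\ge0. \tag{2}$$
If $y\in\operatorname{int}K$ and $\nabla Q(y)\neq0$, every lower subgradient $x^*$ of $Q_{|K}$ at $y$ is a positive multiple of $\nabla Q(y)$, since $\nabla Q(y)^Th<0$ implies $x^{*T}h<0$.

We also use two facts on closed convex sets [12, th.8.3, th.8.4]. An unbounded one has a nonzero recession direction, and the direction of any half-line contained in one is a recession direction.

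Finally, write $\operatorname{aff}K=\iota(\mathbb R^k)$, where $\iota(y)=Uy+a$ and $U^TU=I$. The maps $U$ and $U^T$ carry lower subgradients of $Q\circ\iota$ on $\iota^{-1}(K)$ to lower subgradients of $Q_{|K}$ and back. Hence it is enough to study solid sets.

Section 2 deals with polynomials that are bounded below and with the b.l.s.d. property. Section 3 contains the main theorem and its quadratic case. Section 4 gives the sharp b.l.s.d.-bound for quadratic functions, a constant needed in the cutting plane method.

## 2 Polynomials bounded below and b.l.s.d. polynomials

We begin with four elementary lemmas. The first is a crude form of Chebyshev's inequality, and the third is a well-known device.

**Lemma 2.1** *There is a constant $c_d$ such that $|\varphi(1)|\le c_d\,\theta^{-d}\max_{[0,\theta]}|\varphi|$ for all $\theta\in(0,1]$ and all univariate polynomials $\varphi$ of degree at most $d$.*

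**Proof:** Write $\varphi(\theta t)=\sum_ja_jt^j$. By equivalence of norms, $\sum_j|a_j|\le c_d\max_{t\in[0,1]}|\varphi(\theta t)|$. Now evaluate at $t=1/\theta$. □

**Lemma 2.2** *A polynomial $Q$ is bounded on a solid convex set $T$ if and only if $\Pi T$ is bounded.*

**Proof:** Sufficiency follows from $Q=Q\circ\Pi$. Suppose that $Q$ is bounded on $T$ and let $r\in O^+(\operatorname{cl}\Pi T)$. For $x\in T$, the polynomial $Q(x+tr)=Q(\Pi x+tr)$ is bounded for $t\ge0$, hence constant. So $D_rQ$ vanishes on the solid set $T$, and therefore identically. Thus $r\in L\cap L^\perp=\{0\}$. □

**Lemma 2.3** *Let $Q$ be quasiconvex on a convex set $T$ with $T+\mathbb R^+r\subset T$. If $D_rQ$ equals a nonzero constant $c$ on $T$, then $Q$ is convex on $T$.*

**Proof:** Given $x,y\in T$, choose $t,t'\ge0$ with $Q(x)+ct=Q(y)+ct'$. Quasiconvexity on the segment from $x+tr$ to $y+t'r$ gives, for $\lambda\in[0,1]$,
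$$Q((1-\lambda)x+\lambda y)+c((1-\lambda)t+\lambda t')\le(1-\lambda)(Q(x)+ct)+\lambda(Q(y)+ct').$$
The terms containing $c$ cancel. □

**Lemma 2.4** *Let $Q$ be quasiconvex on a solid convex set $K$, let $x_0\in K$ and let $x\in S(x_0)$. Then $S(x_0)$ is a solid convex set containing the segment $(x_0,x]$.*

**Proof:** The set $S(x_0)$ is convex. It is solid because it is a nonempty relatively open subset of $K$. On $[x_0,x]$ we have $Q\le Q(x_0)$, with equality at only finitely many points. So $S(x_0)$ contains points of the segment arbitrarily near $x_0$, and convexity gives the rest. □

The next estimate holds at every point, including stationary points on the boundary.

**Proposition 2.5** *Let $Q$ be quasiconvex on a solid convex set $K$ and let $x_0\in K$. Then there is $w\in\mathbb R^n$ such that*
$$0<Q(x_0)-Q(x)\le(1+\|\Pi(x-x_0)\|)^d\,w^T(x-x_0)\quad\text{for all }x\in S(x_0).$$

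**Proof:** We may assume that $K=K+L$, that $x_0=0$ and that $S=S(0)$ is nonempty. Let $p=Q(0)-Q$, and let $p_m$, with $m\ge1$, be its nonzero homogeneous component of least degree.

Since $S$ is solid, there is $e\in S$ with $p_m(e)\ne0$. By Lemma 2.4, $p(te)>0$ for $t\in(0,1]$, so $p_m(e)>0$. Put $w_0=\nabla p_m(e)$ and $a=w_0^Te=mp_m(e)>0$. There is $M>0$ such that, for $t\in(0,1]$,
$$p(te)\le Mt,\qquad \nabla p(te)=t^{m-1}(w_0+tb_t)\quad\text{with }\|b_t\|\le M.$$
Choose first $t_0\in(0,1]$ and then $\rho\in(0,1]$ so that $M(\rho+t_0\|e\|)\le a/2$ and $p\le p(t_0e)$ on $\mathcal B(0;\rho)$.

Let $x\in S\cap\mathcal B(0;\rho)$. By the intermediate value theorem, $p(x)=p(te)$ for some $t\in(0,t_0]$. By (1), $(w_0+tb_t)^T(x-te)\ge0$, whence
$$w_0^Tx\ge ta-tM(\rho+t_0\|e\|)\ge ta/2.$$
Consequently,
$$0<p(x)\le\frac{2M}{a}\,w_0^Tx\quad\text{for all }x\in S\cap\mathcal B(0;\rho).$$

Now let $x\in S$ be arbitrary and put $\theta=\rho/(1+\|x\|)$. For $t\in(0,\theta]$, Lemma 2.4 gives $tx\in S\cap\mathcal B(0;\rho)$, so $0<p(tx)\le(2M/a)w_0^Tx$. By Lemma 2.1,
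$$p(x)\le c\,(1+\|x\|)^d\,w_0^Tx,$$
with $c$ independent of $x$. Applying this to $\Pi x\in S$ proves the statement with $w=c\,\Pi w_0$. □

**Theorem 2.6** *If a polynomial $Q$ is quasiconvex and bounded below on a convex set $K$, then $Q_{|K}$ is l.s.d.*

**Proof:** We may assume that $K$ is solid. Let $x_0\in K$ with $S(x_0)\neq\emptyset$. Since $Q$ is bounded on the solid convex set $S(x_0)$, Lemma 2.2 gives $\rho$ with $\|\Pi(x-x_0)\|\le\rho$ on $S(x_0)$. By Proposition 2.5, $-(1+\rho)^dw$ is a lower subgradient at $x_0$. □

To discuss the b.l.s.d. property we recall a notion of Brändén and Huh [3], in the form given in [4].

**Definition 2.1** *Let $C$ be an open convex cone and let $p(x)=P(x,\dots,x)$, where $P$ is a symmetric $d$-linear form and $d\ge2$. Then $p$ is* $C$-Lorentzian *if, for all $a_1,\dots,a_d\in C$, one has $P(a_1,\dots,a_d)>0$ and the bilinear form $P(\cdot,\cdot,a_3,\dots,a_d)$ has exactly one positive eigenvalue. We say that $Q$ is* of Lorentzian type on $K$ *if $Q(x)=\delta-p(x-v)$ and $K\subset v+\operatorname{cl}C$ for such $p$ and $C$, some $v\in\mathbb R^n$ and some $\delta\in\mathbb R$.*

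Schaible's theorem ([13], [1, Section 6.1]) states the following. If $\frac12x^TAx+b^Tx$ is merely quasiconvex on a solid convex set $K$, then $A$ has exactly one negative eigenvalue, $Av+b=0$ for some $v$, and $K\subset v+\operatorname{cl}C$ for one of the two components $C$ of $\{x\mid x^TAx<0\}$. Such functions are therefore of Lorentzian type, and the next theorem contains [8, th.2.4]. Other examples are $-x_1\cdots x_n$ on the nonnegative orthant and $-\det$ on positive semidefinite matrices [4].

**Theorem 2.7** *Let a polynomial $Q$ be merely quasiconvex on a solid convex set $K$, and consider the statements:*

1. *$Q_{|K}$ is b.l.s.d.,*
2. *$Q$ is Lipschitzian on $K$,*
3. *$Q$ is bounded on $K$,*
4. *$\Pi K$ is bounded.*

*Then 1. implies 2., and 2., 3., 4. are equivalent. If $Q$ is of Lorentzian type on $K$, all four are equivalent, and they hold exactly when $Q$ is bounded below on $K$.*

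**Proof:** The implications 1.⇒2. and 4.⇒2. are clear, and 3.⇔4. is Lemma 2.2.

2.⇒4. The gradient is bounded on $\operatorname{int}K$, hence on $\hat K$. Suppose that $0\ne r\in O^+(\operatorname{cl}\Pi K)$. For $x\in K$, the polynomial map $t\mapsto\nabla Q(x+tr)$ is bounded on $\mathbb R^+$, so $\nabla^2Q(x)r=0$. Thus $D_rQ$ is constant, and it is nonzero because $r\notin L$. By Lemma 2.3, $Q$ is convex on $\hat K$, a contradiction.

Now let $Q$ be of Lorentzian type. Then $Q\le\delta$ on $K$, so only 2.⇒1. remains to be proved. Assume that $v=0$ and let $N$ be a Lipschitz constant. For $B=P(\cdot,\cdot,a_3,\dots,a_d)$ with $a_i\in C$, and for $x,y,z\in C$, we have the known inequalities
$$B(x,x)B(y,y)\le B(x,y)^2,\qquad B(x,x)B(y,z)\le2B(x,y)B(x,z). \tag{3}$$
To see this, normalize $B(x,x)=1$ and write $y=\alpha x+y'$, $z=\beta x+z'$, with $y',z'$ in the $B$-orthogonal complement of $x$. There $-B$ is positive semidefinite, and $0\le-B(y',y')<\alpha^2$, $0\le-B(z',z')<\beta^2$. The first inequality follows at once, and the second follows from the Cauchy-Schwarz inequality.

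Let $x,y\in\operatorname{int}K$ with $\sigma=(p(x)/p(y))^{1/d}>1$. Exponents on arguments of $P$ will denote repetition. By (3), the sequence $P(x^k,y^{d-k})$ is log-concave, so $P(x,y^{d-1})\ge\sigma p(y)$. Hence
$$\nabla p(y)^T(x-y)\ge d(1-\sigma^{-1})P(x,y^{d-1})>0.$$
Since $1-\sigma^{-d}\le d(1-\sigma^{-1})$, we obtain
$$\tau:=\frac{p(x)-p(y)}{\nabla p(y)^T(x-y)}\le\frac{p(x)}{P(x,y^{d-1})}.$$

Fix $z$ with $z+\mathcal B(0;1)\subset C$. By (3), the ratio $P(x,x^k,y^{d-1-k})/P(z,x^k,y^{d-1-k})$ at most doubles when $k$ increases by one. Therefore
$$p(x)P(z,y^{d-1})\le2^{d-1}P(x,y^{d-1})P(z,x^{d-1}),$$
which is a reverse Khovanskii-Teissier inequality of the kind proved in [6]. As $\nabla p(y)$ is positive on $C$, we have $\|\nabla p(y)\|\le\nabla p(y)^Tz$. Thus
$$\tau\|\nabla p(y)\|\le2^{d-1}\nabla p(x)^Tz\le2^{d-1}\|z\|N.$$
So $2^{d-1}\|z\|N$ is a b.l.s.d.-bound on $\operatorname{int}K$. For a function continuous on $\operatorname{cl}K$, a b.l.s.d.-bound on $\operatorname{int}K$ is also one on $K$ [8, lemma 2.2]. □

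**Remark.** The implication 2.⇒1. fails for general cubics. Let $Q(x)=-x_1^3-x_1x_2$ and $K=[0,1]^2$. For $\alpha>0$, the set $\{x\in K\mid Q(x)\le-\alpha\}$ is defined in $K$ by $x_1>0$ and $x_2\ge\max\{0,\psi(x_1)\}$, where $\psi(t)=\alpha/t-t^2$. Since $\psi$ is decreasing and $\psi''=2\psi/t^2$, the function $\max\{0,\psi\}$ is convex. So $Q$ is quasiconvex on $K$, and it is l.s.d. by Theorem 2.6.

For small $\varepsilon>0$, a lower subgradient at $(\varepsilon,\varepsilon^2)^T$ has the form $-\tau(4\varepsilon,1)^T$. Testing it at $(1,0)^T$ gives $\tau\ge(1-2\varepsilon^3)/(4\varepsilon-5\varepsilon^2)$, which tends to $+\infty$ as $\varepsilon\to0$. Thus $Q_{|K}$ is not b.l.s.d. We do not characterize the b.l.s.d. property for all polynomials. For the related question of Lipschitzian quasiconvex extension, see [7,5].

## 3 L.s.d. polynomials

It remains to study polynomials that are unbounded below. In the two lemmas of this section, $K$ is a solid convex set and $Q$ is quasiconvex on $K$.

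**Definition 3.1** *A nonzero vector $r\in O^+(\operatorname{cl}\Pi K)$ is an* asymptotic descent direction *if $D_rQ\le0$ on $K$.*

For such a vector, $r\in L^\perp\cap O^+(\hat K)$, and $g=-D_rQ$ is a nonzero polynomial that is nonnegative on $\hat K$.

**Lemma 3.1** *If $Q$ is bounded above on a solid convex set $T\subset K$, then every nonzero $r\in O^+(\operatorname{cl}\Pi T)$ is an asymptotic descent direction. Moreover, asymptotic descent directions exist if and only if $Q$ is unbounded below on $K$.*

**Proof:** Clearly $r\in O^+(\operatorname{cl}\Pi K)$. Choose $y\in T$ with $D_rQ(y)\ne0$. The polynomial $Q(y+tr)$ is nonconstant and bounded above for $t\ge0$, so it tends to $-\infty$. Hence, for each $x\in K$, the closed convex set $\{z\in\hat K\mid Q(z)\le Q(x)\}$ contains a half-line of direction $r$. It therefore contains $x+\mathbb R^+r$, and so $D_rQ(x)\le0$.

If $Q$ is unbounded below, this applies to $T=S(x_0)$ for any $x_0\in K$, since $\Pi T$ is unbounded. Conversely, let $r$ be an asymptotic descent direction and take $y\in K$ with $g(y)>0$. Then $Q(y+tr)$ is nonconstant and nonincreasing for $t\ge0$. So $Q$ is unbounded below on $\hat K$, and hence on $K$. □

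**Lemma 3.2** *Let $r$ be an asymptotic descent direction such that $g=-D_rQ$ is bounded on $K$. Then:*

1. *$Q(x+tr)=Q(x)-tg(x)$ for all $x$ and $t$, and $g>0$ on $\operatorname{int}K$,*
2. *there is $c>0$ such that $Q(x)\ge-c(1+\|\Pi x\|)$ for all $x\in\hat K$,*
3. *every asymptotic descent direction is a positive multiple of $r$,*
4. *if $x_0\in K$, $g(x_0)=0$ and $x\in\operatorname{int}K$, then $x_0+t(x-x_0)\in S(x_0)$ for all small $t>0$.*

**Proof:** 1. Being bounded on $\hat K$, the polynomial $g$ is constant on $x+\mathbb R^+r$ for each $x\in K$. Thus $D_rg\equiv0$, which gives the identity.

It follows that $-g=\lim_{t\to+\infty}Q(\cdot+tr)/t$ is quasiconvex on $K$. Given $x\in\operatorname{int}K$, choose $h$ such that $x\pm h\in K$ and $g(x+h)g(x-h)\ne0$. Then $g(x)\ge\min\{g(x+h),g(x-h)\}>0$.

2\. Let $\Pi'$ be the projection associated with $g$ as $\Pi$ is with $Q$. Then $r\in\ker\Pi'$, and $\Pi'\hat K$ is bounded by Lemma 2.2. Fix a closed ball $V\subset\operatorname{int}K$ with center $e$. There is $\theta\in(0,1]$ such that
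$$z'=e+t\,\Pi'(x-e)\in V\quad\text{for all }x\in\hat K,\ t\in[0,\theta].$$
Both $z'$ and $z=e+t(x-e)$ belong to the convex set $T=\hat K\cap(z'+\ker\Pi')$. This set satisfies $T+\mathbb R^+r\subset T$, and on it $g$ equals the constant $g(z')>0$. By Lemma 2.3, $Q$ is convex on $T$. Since $\|z-z'\|\le\|x-e\|$, we get
$$Q(z)\ge Q(z')+\nabla Q(z')^T(z-z')\ge-c_1(1+\|x\|),$$
with $c_1$ independent of $x$ and $t$.

If $Q(x)\le Q(e)$, we also have $Q(z)\le Q(e)$. Lemma 2.1, applied to $t\mapsto Q(e+t(x-e))$, then gives $Q(x)\ge-c(1+\|x\|)$. For $c\ge|Q(e)|$, this also holds when $Q(x)>Q(e)$. Finally, apply the inequality to $\Pi x\in\hat K$.

3\. Let $r'$ be an asymptotic descent direction, put $g'=-D_{r'}Q$, and take $x\in\operatorname{int}K$. For each $h\in\{r,r',r+r'\}$, the polynomial $Q(x+th)$ is nonincreasing for $t\ge0$. By 2., it is also minorized there by an affine function of $t$, so it is affine. Hence the bilinear form defined by $H=\nabla^2Q(x)$ vanishes on the span of $r$ and $r'$.

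The vector $h=g'(x)r-g(x)r'$ lies in the hyperplane $\nabla Q(x)^\perp$ and satisfies $h^THh=0$. By (2), $H$ is positive semidefinite on this hyperplane, so $Hh$ is orthogonal to it. Moreover, $Hh$ is orthogonal to $r$, which lies outside the hyperplane because $g(x)>0$. Therefore
$$0=Hh=g(x)\nabla g'(x)-g'(x)\nabla g(x).$$
So $g'/g$ equals a constant $\lambda\ge0$ on $\operatorname{int}K$. Then $r'-\lambda r\in L\cap L^\perp=\{0\}$, and $\lambda>0$ since $r'\neq0$.

4\. Choose $\varepsilon>0$ with $y=x-\varepsilon r\in\operatorname{int}K$, and put
$$z_t=x_0+t(y-x_0),\qquad\varphi(t)=Q(z_t)-Q(x_0),\qquad\gamma(t)=g(z_t).$$
For $t\in(0,1]$ we have $z_t\in\operatorname{int}K$, so $\gamma(t)>0$. As $\gamma(0)=0$, we can write $\gamma(t)=at^k+O(t^{k+1})$ with $a>0$ and $k\ge1$.

The vector $h=\gamma(t)(y-x_0)+\varphi'(t)r$ is orthogonal to $\nabla Q(z_t)$. By (2) and the identities $\nabla^2Q\,r=-\nabla g$ and $D_rg=0$,
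$$\gamma^2\varphi''-2\gamma\gamma'\varphi'\ge0\quad\text{on }(0,1].$$
Thus $\varphi'/\gamma^2$ is nondecreasing, and so it is bounded above on $(0,1]$. Integration gives $\varphi(t)\le c_2t^{2k+1}$. Therefore
$$Q(x_0+t(x-x_0))-Q(x_0)=\varphi(t)-\varepsilon t\gamma(t)\le c_2t^{2k+1}-\varepsilon at^{k+1}+O(t^{k+2}),$$
which is negative for small $t>0$. □

We can now prove the main result.

**Theorem 3.3** *Let a polynomial $Q$ be quasiconvex and unbounded below on a solid convex set $K\subset\mathbb R^n$, and let $r$ be any asymptotic descent direction. Then $Q_{|K}$ is l.s.d. if and only if*

1. *$D_rQ$ is bounded on $K$,*
2. *for each $x_0\in K$ with $D_rQ(x_0)=0$ there is $u\in\mathbb R^n$ such that $u^T(x-x_0)\ge0$ for all $x\in K$ and $Q$ is bounded below on $\{x\in K\mid u^T(x-x_0)\le1\}$.*

*More precisely, if 1. fails, then $Q_{|K}$ is l.s.d. at no point of $\operatorname{int}K$. If 1. holds, then $Q_{|K}$ is l.s.d. at every point where $D_rQ<0$, in particular on $\operatorname{int}K$, and it is l.s.d. at a point $x_0$ with $D_rQ(x_0)=0$ exactly when a vector $u$ as in 2. exists.*

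**Proof:** Put $g=-D_rQ$. Since $Q$ is unbounded below, all the sets $S(x_0)$ are nonempty.

*Necessity of 1.* Let $x^*$ be a lower subgradient at some $x_0\in\operatorname{int}K$. By Lemma 2.4, $x_0\in\operatorname{cl}S(x_0)$. Since $Q$ is invariant under translations by $L$, also $x_0+h\in\operatorname{cl}S(x_0)$ for all small $h\in L$. This gives $x^{*T}h\le0$ for such $h$, so $x^*\in L^\perp$. Consequently, the inequality defining $x^*$ holds at all points of $K+L$ where $Q<Q(x_0)$. By continuity, it holds at all such points of $\hat K$.

Let $x\in K$ with $g(x)>0$. Then $Q(x+tr)\to-\infty$, so for large $t$
$$Q(x+tr)\ge Q(x_0)+x^{*T}(x-x_0)+t\,x^{*T}r.$$
The polynomial on the left must therefore be affine in $t$, and its slope $-g(x)$ is at least $x^{*T}r$. Thus $0\le g\le\|x^*\|\,\|r\|$ on $K$.

From now on we assume 1., so that Lemma 3.2 applies.

*A sufficient condition.* Let $x_0\in K$, and let $u$ satisfy $u^T(x-x_0)\ge0$ on $S(x_0)$. By Lemma 2.4, the convex set
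$$T=\{x\in S(x_0)\mid u^T(x-x_0)\le1\}$$
is solid. We claim that $Q_{|K}$ is l.s.d. at $x_0$ if $Q$ is bounded below on $T$.

In that case, Lemma 2.2 gives $\rho$ such that $\|\Pi(x-x_0)\|\le\rho$ on $T$. With $w$ as in Proposition 2.5,
$$Q(x_0)-Q(x)\le(1+\rho)^dw^T(x-x_0)\quad\text{for }x\in T.$$
Now let $x\in S(x_0)\setminus T$ and $\lambda=u^T(x-x_0)>1$. By Lemma 2.4, $x_0+(x-x_0)/\lambda\in T$, so $\|\Pi(x-x_0)\|\le\rho\lambda$. By part 2. of Lemma 3.2, there is $c'>0$, independent of $x$, such that
$$Q(x_0)-Q(x)\le c'\lambda=c'u^T(x-x_0).$$
Both $u^T(x-x_0)$ and $w^T(x-x_0)$ are nonnegative throughout $S(x_0)$. Hence $-(1+\rho)^dw-c'u$ is a lower subgradient at $x_0$, which proves the claim.

*Points with $g(x_0)>0$.* Take $u=-\nabla Q(x_0)\in L^\perp$. By (1), $u^T(x-x_0)\ge0$ on $S(x_0)$. Suppose that $Q$ is unbounded below on $T$. Then there is a nonzero $r'\in O^+(\operatorname{cl}\Pi T)$. Since $u^T\Pi x=u^Tx$ is bounded on $T$, we have $u^Tr'=0$. On the other hand, Lemma 3.1 and part 3. of Lemma 3.2 give $r'=\lambda r$ with $\lambda>0$, whence $u^Tr'=\lambda g(x_0)>0$. This contradiction shows that the claim applies.

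*Points with $g(x_0)=0$.* If a vector $u$ as in 2. exists, the claim applies directly. Conversely, let $x^*$ be a lower subgradient at $x_0$ and put $u=-x^*$. Then $u^T(x-x_0)>0$ on $S(x_0)$. By part 4. of Lemma 3.2, the same holds on $\operatorname{int}K$, so $u^T(x-x_0)\ge0$ on $K$. Finally, the definition of $x^*$ gives $Q(x)\ge Q(x_0)-1$ whenever $x\in K$ and $u^T(x-x_0)\le1$. □

Combining this with Theorem 2.6 and the reduction to solid sets in Section 1, we obtain the complete answer.

**Corollary 3.4** *Let $Q$ be any polynomial and $K$ any nonempty convex set. Then $Q_{|K}$ is l.s.d. if and only if $Q$ is quasiconvex on $K$ and one of the following holds: $Q$ is bounded below on $K$, or $Q\circ\iota$ satisfies conditions 1. and 2. of Theorem 3.3 on $\iota^{-1}(K)$ for some asymptotic descent direction.*

For many domains the second condition takes a simpler form.

**Corollary 3.5** *Under the hypotheses of Theorem 3.3, suppose that $r=\Pi r_0$ with $r_0+K\subset K$. (This is the case if $K$ is polyhedral, or if $K$ is closed and $L=\{0\}$.) Then $Q_{|K}$ is l.s.d. if and only if there is $M$ such that $-M\le D_rQ<0$ on $K$.*

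**Proof:** It suffices to show that, under condition 1., condition 2. fails as soon as $g(x_0)=0$ for some $x_0\in K$. The point $x_1=x_0+r_0\in K$ satisfies $g(x_1)=0$. Let $u^T(x-x_1)\ge0$ on $K$. Since $x_1\pm r_0\in K$, we have $u^Tr_0=0$. For $y\in\operatorname{int}K$ near $x_1$, the half-line $y+\mathbb R^+r_0$ then lies in $\{x\in K\mid u^T(x-x_1)\le1\}$. Along it, $Q(y+tr_0)=Q(y)-tg(y)\to-\infty$. □

We now return to the setting of [8, th.3.2].

**Corollary 3.6** *Let $Q(x)=\frac12x^TAx+b^Tx$ be merely quasiconvex on a solid convex set $K$, with $AK$ unbounded. Take $v$ with $Av+b=0$ and any nonzero $s\in O^+(\operatorname{cl}AK)$, and put $F=\{x\in K\mid s^Tx=s^Tv\}$. Then $Q_{|K}$ is l.s.d. if and only if*

1. *$s^Tx$ is bounded on $K$,*
2. *either $F=\emptyset$, or there are $u\in\mathbb R^n$ and $\alpha\in\mathbb R$ such that $u^Tx\ge\alpha$ on $K$, $u^Tx=\alpha$ on $F$, and $A\{x\in K\mid u^Tx\le\alpha+1\}$ is bounded.*

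**Proof:** Here $L=\ker A$, and $A=A\Pi$ acts as an automorphism of $L^\perp$. So $s=Ar$ for a nonzero $r\in O^+(\operatorname{cl}\Pi K)$. By Schaible's theorem, $Q$ is bounded above on $K$. Hence, by Lemma 3.1, $r$ is an asymptotic descent direction and $Q$ is unbounded below. Moreover, $D_rQ(x)=s^T(x-v)$.

By Lemma 2.2, $Q$ is bounded below on a solid convex subset of $K$ exactly when the image of that subset under $A$ is bounded. Finally, if $u$ satisfies condition 2. of Theorem 3.3 at a point of $\operatorname{ri}F$, then $u^Tx$ is constant on $F$, so the same $u$ serves at all points of $F$. □

**Remarks. 1.** The necessary conditions in [8, th.3.2] require $O^+(\operatorname{cl}AK)$ to be a half-line $\mathbb R^+s$ orthogonal to $O^+(\operatorname{cl}K)$. This follows from condition 1. and part 3. of Lemma 3.2. On hyperbolic sets, orthogonality to $O^+(\operatorname{cl}K)$ is the same as boundedness of $s^Tx$. If $K$ is also closed, then $s\in AO^+(K)$ by [8, prop.2.6], and Corollary 3.5 yields the criterion of [8], which for these sets requires $s^Tx<s^Tv$ on $K$.

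**2.** Even for closed sets, condition 2. can neither be omitted nor replaced by $F=\emptyset$. Let $Q(x)=-x_1x_2$ and, for $\beta\in[0,1]$,
$$K_\beta=\{x\in\mathbb R^3\mid0\le x_1\le1,\ x_2\ge\beta,\ x_3\ge0,\ (x_2-1)^2\le x_1x_3\}.$$
These sets are closed, solid and convex. We have $s=(-1,0,0)^T$ and $F=\{(0,1,t)^T\mid t\ge0\}$, and condition 1. holds. Since $O^+(K_\beta)\subset\ker A$, the necessary conditions of [8] also hold for every $\beta$.

If $\beta=1$, condition 2. holds with $u=(0,1,0)^T$. If $\beta<1$, a supporting hyperplane containing $F$ has $u_3=0$. It also has $u_2=0$, because the projection of $K_\beta$ onto the first two coordinates contains $(0,1]\times[\beta,+\infty)$. The corresponding slice is unbounded in $x_2$. Thus $Q_{|K_\beta}$ is l.s.d. if and only if $\beta=1$.

**3.** Let $Q(x)=-x_1\cdots x_n$ on a solid convex subset $K$ of the open positive orthant. Then $Q_{|K}$ is l.s.d. if and only if at most one coordinate is unbounded on $K$. For bounded $K$ this is Theorem 2.6. Otherwise $r\ge0$, and $g=\sum_ir_i\prod_{j\ne i}x_j$ is positive on $K$. By Lemma 2.2, $\prod_{j\ne i}x_j$ is bounded on $K$ exactly when all $x_j$ with $j\ne i$ are, and Theorem 3.3 gives the assertion.

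## 4 Sharp b.l.s.d.-bounds for quadratic functions

The cutting plane algorithm in [8, Section 4] rescales gradients by a Lipschitz constant of $Q$ on an enlargement of $K$. We show that a Lipschitz constant on $K$ itself can be used, after multiplication by a factor depending only on two eigenvalues.

Let the symmetric matrix $A$ have exactly one negative eigenvalue $-\mu$, and let $\lambda$ be its largest positive eigenvalue, with $\lambda=0$ if there is none. Put
$$\kappa=1\quad\text{if }\lambda\le\mu,\qquad\kappa=\frac{\lambda+\mu}{2\sqrt{\lambda\mu}}\quad\text{if }\lambda>\mu.$$

**Theorem 4.1** *Let $Q(x)=\frac12x^TAx+b^Tx$ be merely quasiconvex on a solid convex set $K$, with Lipschitz constant $N$ on $K$. Then $\kappa N$ is a b.l.s.d.-bound of $Q_{|K}$, and $\kappa N\nabla Q(y)/\|\nabla Q(y)\|$ is a lower subgradient at every $y\in K$ with $\nabla Q(y)\ne0$. For no matrix $A$ as above can $\kappa$ be replaced by a smaller factor valid for all such $K$.*

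**Proof:** By Schaible's theorem and a translation, we may assume that $b=0$ and $K\subset\operatorname{cl}C$. Here
$$\operatorname{cl}C=\{z\mid q(z)\ge0,\ e_1^Tz\ge0\},\qquad B(x,y)=-x^TAy,\qquad q(z)=B(z,z),$$
and $e_1$ is a unit eigenvector for $-\mu$.

Write $z\in\operatorname{cl}C$ as $z_1e_1+z'$ with $z'\perp e_1$. Then $\|Az'\|^2\le\lambda z'^TAz'\le\lambda\mu z_1^2$. So $A(\operatorname{cl}C)$ lies in the circular cone with axis $-e_1$ and half-angle $\theta$, where $\tan^2\theta=\lambda/\mu$. Two nonzero vectors $a,a'$ of this cone form an angle of at most $2\theta$. If that angle is not obtuse, $\|a+a'\|\ge\|a\|$. If it is obtuse, then $\lambda>\mu$ and $\|a+a'\|\ge\|a\|\sin2\theta=\|a\|/\kappa$. Thus, for all $a,a'$ in the cone,
$$\|a\|\le\kappa\|a+a'\|. \tag{4}$$

Let $y\in\operatorname{int}K$ and $x\in S(y)$, so that $q(x)>q(y)>0$. By (3) and continuity, $\beta=B(x,y)\ge\sqrt{q(x)q(y)}>q(y)$. Put
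$$\tau(x,y)=\frac{Q(x)-Q(y)}{\nabla Q(y)^T(x-y)}=\frac{q(x)-q(y)}{2(\beta-q(y))}>0,$$
and write $\tau$ for this number. Direct computation gives
$$q(x-\tau y)=(\tau-1)^2q(y)\ge0.$$
Also, $q(x)q(y)\le\beta^2$ yields $\tau q(y)\le(\beta+q(y))/2<\beta$, that is, $B(x-\tau y,y)>0$. Hence $x-\tau y\in\operatorname{cl}C$. By (4),
$$\tau\|Ay\|\le\kappa\|Ax\|\le\kappa N.$$
This proves the formula for the lower subgradient at interior points. At boundary points we pass to the limit along interior points, taking a convergent subsequence of the lower subgradients if the gradient vanishes.

For sharpness, recall that a b.l.s.d.-bound is a Lipschitz constant. So only the case $\lambda>\mu$ needs an argument. Let $e_2$ be a unit eigenvector for $\lambda$ and let $K=\{x\in\operatorname{cl}C\mid\|Ax\|\le1\}$, for which $N=1$.

Take positive multiples $y$ and $z$ of $\sqrt\lambda e_1+\sqrt\mu e_2$ and $\sqrt\lambda e_1-\sqrt\mu e_2$, respectively. Then $q(y)=q(z)=0$, $B(y,z)>0$, and $Ay$, $Az$ form the obtuse angle $2\theta$. We can therefore scale them so that $\|Ay\|=1$ and $x=\kappa y+z$ satisfies $Ax\perp Az$. Then $\|Ax\|=\kappa\sin2\theta=1$, so $x,y\in K$.

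If $y_k\in\operatorname{int}K$ and $y_k\to y$, then $x\in S(y_k)$ for large $k$. Every lower subgradient at $y_k$ is a positive multiple of $Ay_k$, so its norm is at least
$$\tau(x,y_k)\|Ay_k\|\longrightarrow\frac{q(x)}{2B(x,y)}=\kappa.$$
Hence no b.l.s.d.-bound is smaller than $\kappa$. □

**Remark.** If $A$ has no positive entries, the Perron-Frobenius theorem gives $\lambda\le\mu$. In that case the least b.l.s.d.-bound equals the least Lipschitz constant. When $K$ is a polytope, this is the maximum of $\|Ax+b\|$ over its vertices.
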